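# Federated Learning Contracts for Private Nonlinear Participation Costs: The Optimal Prior-Free Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In unbiased federated learning (FL), a server pays each of $N$ clients to join training rounds with some probability $q_i$, and the standard convergence bound is governed by $\sum_i 1/q_i$. Lu et al. derived contracts minimizing this sum when costs are linear, their distribution is known, and the budget holds on average. We remove these three assumptions together. Each client holds a private nondecreasing cost curve that vanishes at zero and has marginal cost below a known bound. We first construct a randomized truthful mechanism that uses no prior and never exceeds the budget. For any fixed budget per client and every cost profile, its expected objective is within a factor $1+O(N^{-1/3})$ of the best menu of deterministic contracts for that profile. Under a one-sided smoothness condition of order $s\in[1,2]$, the factor becomes $1+O(N^{-s/(2s+1)})$. We then prove matching lower bounds, even for convex costs, whenever the budget cannot guarantee full participation. The results are information-theoretic, and no polynomial running time is claimed.

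**KEYWORDS:** Federated learning; dynamic client participation; contract; nonlinear cost; prior-free mechanism; minimax rate

## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with their owners [1]. Since each round consumes local resources, clients must be compensated. Lu et al. [2] proposed the mechanism ENTIRE, in which a client signs a contract specifying a participation probability and a reward. Their main design result, Theorem 2 of [2] with its continuation to larger budgets in Theorem 3, gives contracts designed to minimize a non-convex convergence bound.

Three assumptions limit that result. *First, a client's cost is proportional to its participation level.* A device may instead have idle periods in which training is cheap and busy periods in which it is expensive. Its private information is then a whole curve, and the ordering of types used throughout [2] no longer exists. *Second, the server knows the types and their probabilities.* This is a strong requirement when types are curves. *Third, only the expected payment is bounded*, so the actual payment can exceed the budget.

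Dropping these assumptions raises two difficulties. An arbitrarily small change of rewards can move a client to a distant contract. Moreover, the objective has a pole at zero participation, so a few badly served clients can dominate it.

We address both with a mechanism called CURVE, which learns a reward curve for each client from the reports of other clients. Throughout, marginal costs have a known upper bound, and the budget per client is fixed as $N$ grows. Our contributions are as follows.

(1) Methodologically, we show that nearly optimal reward curves are automatically stable. Two such curves that are uniformly close have smoothed losses that are close in mean square, whatever the population.

(2) Theoretically, CURVE is truthful and within budget for every outcome of its randomness. It attains the optimal value of the contract problem of [2], extended to cost curves of smoothness $s\in[1,2]$, up to a factor $1+O(N^{-s/(2s+1)})$ in expectation (Theorem 1). The case $s=1$ covers all nondecreasing costs that vanish at zero and obey the marginal cost bound.

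(3) Conversely, no truthful, individually rational, budget-feasible mechanism without a prior has a better rate on these classes, unless the budget already guarantees full participation (Theorem 2). The two bounds have no logarithmic gap.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 constructs the mechanism, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

Convergence under independent participation with inverse-probability weights was analyzed in [3]. The work in [4] priced such participation under complete information, and [2] introduced private linear costs. We keep the training rule and objective of [2] and strengthen its contract result.

The same objective arises when buying data for unbiased estimation. The works in [5,6] assumed a known cost distribution. Chen and Zheng [7] solved the known-distribution problem without regularity assumptions. They also gave a prior-free online mechanism with a constant-factor guarantee and an expected budget. For additive objectives and small sellers, Rubinstein and Zhao [8] approached the best common menu under a hard budget, using random partitioning and sequential spending. These are the closest guarantees to ours, and each agent in them has a single private number. Multidimensional costs were considered in [9], with constant-factor guarantees for a different objective and benchmark. In contrast, we allow infinite-dimensional types and determine the rate at which the ratio tends to one.

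Several of our tools are classical. Learning offers from other agents goes back to [10,11]. Representing a menu by an envelope of cost functions is standard in screening [12]. A small bonus on the contracts that the principal prefers is the "nudge" or profit-participation device [11,13]. For Lipschitz reward curves, a net of mesh $\gamma$ has logarithmic size of order $1/\gamma$, and this device loses order $\sqrt\gamma$ in rounding. A single net therefore gives the rate $N^{-1/4}$, even for a bounded objective. We instead use localized chaining [14,15], made possible by the new stability estimate in Proposition 2. The lower bound follows Assouad's method [16].

## 3 System Model and Problem Formulation

In this section, we recall the training objective and extend the contract problem to cost curves.

### 3.1 System Model

The server minimizes $L=\frac1N\sum_iL_i$. In each round, client $i$ participates independently with probability $q_i\in(0,1]$. Each participant returns an unbiased stochastic gradient $g_i$, which receives weight $1/(Nq_i)$. Define
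$$J=\sum_{i=1}^N\frac1{q_i}.$$

We recall the argument of [2, Theorem 1]. Suppose that $L$ is $\beta$-smooth, the gradient variances are at most $\sigma^2$, and $\|\nabla L_i-\nabla L\|\le\zeta$. By Jensen's inequality, the aggregate has second moment at most $\frac JN(2\|\nabla L\|^2+2\zeta^2+\sigma^2)$. With step size $\kappa N/J$, where $0<\kappa\le1/(2\beta)$, summing the descent inequality gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(\boldsymbol w_t)\|^2\le\frac{2(L(\boldsymbol w_0)-\inf L)}{\kappa NT}\,J+\beta\kappa(2\zeta^2+\sigma^2).\tag{1}$$
If contracts are drawn at random before training, the number of rounds certified by (1) is thus proportional to $\mathbb EJ$.

### 3.2 Participation Costs

In [2], a client has utility $\alpha r-eq$ for level $q$ and reward $r$. We replace $eq$ by a private curve with marginal cost at most a known $\bar e$, and measure money in units of $\bar e/\alpha$. The utility of client $i$ becomes $r-C_i(q)$.

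**Assumption 1 (Cost Curves).** *For known $s\in[1,2]$ and $\Lambda>0$, each $C_i$ belongs to the class $\mathcal C$ of nondecreasing $1$-Lipschitz functions on $[0,1]$ with $C(0)=0$ and*
$$\Delta_h^2C(q):=C(q+h)+C(q-h)-2C(q)\le\Lambda h^s\qquad(0<h\le q\le1-h).\tag{2}$$

For $s=\Lambda=1$, condition (2) is automatic. For $s=2$, it holds when $C''\le\Lambda$. Linear costs satisfy it for all $s$ and $\Lambda$.

The class $\mathcal C$ is compact in the uniform norm, and its covering numbers satisfy
$$\ln\mathcal N(\mathcal C,\gamma)=O(\gamma^{-1/s}).\tag{3}$$
For $s=1$, this is the classical bound for Lipschitz functions [17]. For $s>1$, the same bound holds for every ball of the Besov space $B^s_{1,\infty}[0,1]$ [18, Section 3.3]. In particular, it holds for uniformly bounded continuous functions with $\int_h^{1-h}|\Delta_h^2C|\le Kh^s$. To check this condition, note that the increments $C(q+h)-C(q)$ lie in $[0,h]$, so telescoping gives $\int_h^{1-h}\Delta_h^2C\ge-h^2$. Together with (2), this allows $K=2\Lambda+1$.

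### 3.3 Problem Formulation

Write the budget as $B=bN$. If $b\ge1$, the common contract $(1,1)$ is optimal, so we fix $b\in(0,1)$. For finitely many types $C_m$ with probabilities $p_m$, the contract problem of [2] becomes
$$\mathbb P_1\quad\begin{cases}\inf\ \sum_mNp_m/q_m\quad\text{over }q_m\in(0,1],\ r_m\ge0,\\[2pt] \text{(BF)}\quad\sum_mNp_mr_m\le B,\\ \text{(IR)}\quad r_m-C_m(q_m)\ge0\quad\forall m,\\ \text{(IC)}\quad r_m-C_m(q_m)\ge r_{m'}-C_m(q_{m'})\quad\forall m,m'.\end{cases}\tag{4}$$
The constraints are budget feasibility, individual rationality and incentive compatibility.

Let $V(\mathcal D)$ be the value of (4) for a finitely supported distribution $\mathcal D$. For a profile $\mathbf C=(C_1,\dots,C_N)$, let $V(\mathbf C)$ be its value when each client is a type of weight $1/N$. This is the value of the best menu designed with knowledge of all the curves. The common contract $(b,b)$ is always feasible, so
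$$N\le V\le N/b.\tag{5}$$

A *mechanism* maps reported curves in $\mathcal C$ and a random seed to one contract per client. It knows only $N$, $b$, $s$ and $\Lambda$.

**Definition 1 (Admissibility).** A mechanism is *admissible* if the following hold for every seed:

- Truthful reporting maximizes each client's utility, whatever the others report.
- A truthful client has nonnegative utility, whatever the others report.
- The total reward is at most $B$ for all reports.

It is *weakly admissible* if these conditions hold in expectation over the seed.

Below, $\epsilon=N^{-s/(2s+1)}$ and $\langle f\rangle=\frac1N\sum_if_i$. Constants in $O$, $\Omega$ and $\lesssim$ depend only on $b,s,\Lambda$.

## 4 Prior-Free Participation Contract Design

In this section, we first learn contracts for a fixed price of money and then select that price to meet the budget.

Put $\bar\theta=16/b^2$. We assume that $N$ exceeds a sufficiently large constant $N_0$, so that in particular $\bar\theta\sqrt\epsilon\le2$. For $N\le N_0$, the mechanism gives everyone $(b,b)$, and (5) absorbs the loss into the constants.

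### 4.1 From Contracts to Reward Curves

Fix a profile and a multiplier $\theta\in[0,\bar\theta]$. The *loss* of a contract $(q,r)$ is $1/q+\theta r$. Let $\mathrm{opt}_\theta$ be the infimum of the average loss over all assignments of contracts satisfying IR and IC. The common contract $(1,1)$ gives $\mathrm{opt}_\theta\le1+\bar\theta$.

For a reward curve $R\in\mathcal C$, define
$$\ell_R(q)=\frac1q+\theta R(q),\qquad z_R(q)=\min\{1,\sqrt{\epsilon\ell_R(q)}\},\qquad z_R(0)=1.$$
We add a bonus of strength $\eta\ge0$ that favors contracts of small loss. The client's best utility is then
$$U_i(R,\eta)=\max_{q\in[0,1]}\{R(q)+\eta(1-z_R(q))-C_i(q)\}\ge0.$$
For $\eta>0$, define
$$Z_i(R,\eta)=1-\frac{U_i(R,\eta)-U_i(R,0)}\eta\in[0,1],\qquad F_i(R)=\frac{Z_i(R,\epsilon)^2}\epsilon.\tag{6}$$
The quantity $F_i(R)$ is a continuous surrogate for the loss caused by client $i$.

For $1\le\tau\le1/\epsilon$, define the compact menu
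$$M(R,\eta,\tau)=\Big\{\Big(q,\ R(q)+\eta(1-z_R(q))+\frac1\tau\Big):\ell_R(q)\le\tau\Big\}\cup\Big\{\Big(\frac1\tau,\frac1\tau\Big)\Big\}.\tag{7}$$
A client served from this menu receives a utility-maximizing contract, with ties resolved by least loss and then by least level. The last contract in (7) guarantees IR for every curve in $\mathcal C$.

**Proposition 1.** *Let $R,R'\in\mathcal C$.*

*(a) $Z_i(R,\eta)$ is nonincreasing in $\eta$. For $0<\eta\le1$,*
$$|Z_i(R,\eta)-Z_i(R',\eta)|\le3\|R-R'\|_\infty/\eta.$$

*(b) $\min_{R\in\mathcal C}\langle F(R)\rangle\le\mathrm{opt}_\theta$.*

*(c) For $\eta>0$, the loss of client $i$ under $M(R,\eta,\tau)$ is at most*
$$\min\{Z_i(R,\eta)^2/\epsilon,\ \tau\}+\theta(\eta+1/\tau).$$

**Proof.** (a) The function $U_i(R,\cdot)$ is convex, which gives monotonicity. Let $\gamma=\|R-R'\|_\infty$. Since $\ell_R,\ell_{R'}\ge1$, we have $\|z_R-z_{R'}\|_\infty\le\sqrt\epsilon\,\theta\gamma/2\le\gamma$. The two utilities in (6) therefore change by at most $2\gamma$ and $\gamma$, respectively.

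(b) Take an assignment $(q_i,r_i)$ satisfying IR and IC. Put $u_i=r_i-C_i(q_i)$ and $u=\min_iu_i\ge0$, and define
$$R(q)=\min_j\{u_j-u+C_j(q)\}.$$
Then $R(0)=0$. Monotonicity, the Lipschitz bound and (2) are preserved by minima, so $R\in\mathcal C$.

IC gives $u_j+C_j(q_i)\ge r_i$, with equality for $j=i$. Hence $R(q_i)=r_i-u$. Also $R-C_i\le u_i-u$, with equality at $q_i$, so $q_i$ attains $U_i(R,0)$. Using $q_i$ as a candidate in $U_i(R,\epsilon)$ yields $Z_i(R,\epsilon)\le z_R(q_i)$. Thus
$$F_i(R)\le\ell_R(q_i)\le1/q_i+\theta r_i.$$
Now take the infimum over assignments. The minimum over $R$ exists by (a) and compactness.

(c) Every contract in (7) has loss at most $\tau+\theta(\eta+1/\tau)$. It remains to treat the case $Z_i(R,\eta)^2/\epsilon<\tau$.

Let $q$ attain $U_i(R,\eta)$. Then $U_i(R,\eta)\le U_i(R,0)+\eta(1-z_R(q))$, so $z_R(q)\le Z_i(R,\eta)<1$. Hence $\ell_R(q)\le Z_i(R,\eta)^2/\epsilon<\tau$, and level $q$ is offered. Its utility is $U_i(R,\eta)+1/\tau$, while the last contract gives at most $1/\tau$. It is therefore utility-maximizing, and the tie rule gives the claim. □

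### 4.2 Learning a Reward Curve

Measure the suboptimality of a curve by
$$\rho(R)=1+\frac{(\langle F(R)\rangle-\mathrm{opt}_\theta)_+}{\epsilon}.$$
If $\rho(R)$ is small, neither a stronger bonus nor the removal of high-loss contracts can help much. These two facts limit the number of clients who react strongly to a perturbation of $R$.

**Proposition 2.** *If $\|R-R'\|_\infty\le u\epsilon$ and $\rho(R),\rho(R')\le\rho$, then*
$$\big\langle(F(R)-F(R'))^2\big\rangle\lesssim\rho\min\{u^{1/4},u^{5/4}\}.\tag{8}$$
*Moreover, $\langle F(R)^2\rangle\lesssim\rho\ln N$.*

**Proof.** The choices from menu (7) satisfy IR and IC. Proposition 1(c) therefore gives
$$\big\langle\min\{Z(R,\eta)^2/\epsilon,\tau\}\big\rangle\ge\mathrm{opt}_\theta-\theta(\eta+1/\tau).\tag{9}$$
We also have $\langle F(R)\rangle\le\mathrm{opt}_\theta+\rho\epsilon\lesssim\rho$. Taking $\tau=1/\epsilon$ in (9) yields
$$\big\langle Z(R,\epsilon)^2-Z(R,\eta)^2\big\rangle\lesssim\rho\epsilon\eta\qquad(\eta\ge\epsilon),\tag{10}$$
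where every summand is nonnegative. Taking instead $\eta=\epsilon$ yields
$$\langle(F(R)-\tau)_+\rangle\lesssim\frac\rho{\max\{1,\tau\}}\qquad(\tau\ge0).\tag{11}$$
Here the range $\tau<1$ follows from $\langle F(R)\rangle\lesssim\rho$, and the left side vanishes for $\tau>1/\epsilon$. Integrating (11) over $[0,1/\epsilon]$ proves the second-moment bound.

Let $d_i=Z_i(R,\epsilon)-Z_i(R',\epsilon)$. By symmetry, it suffices to bound the contribution to (8) of clients with $d_i>0$. For $a,h\in\{1,\frac12,\frac14,\dots\}$, define
$$I_{h,a}=\{i:\ h/2<Z_i(R,\epsilon)\le h,\ \ a/2<d_i\le a\}.$$
Since $d_i\le Z_i(R,\epsilon)$ and $d_i\le3u$, a nonempty set has $a\le h$ and $a<6u$. We bound its size in two ways.

First, (11) at $\tau=h^2/(8\epsilon)$ gives
$$|I_{h,a}|/N\lesssim\rho\epsilon^2/h^4.\tag{12}$$

Second, put $\eta=12u\epsilon/a>\epsilon$. If $\eta\le1$, Proposition 1(a) shows that, for $i\in I_{h,a}$,
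$$Z_i(R,\eta)\le Z_i(R',\eta)+\frac a4\le Z_i(R',\epsilon)+\frac a4\le Z_i(R,\epsilon)-\frac a4.$$
Each such client has a summand of at least $ha/8$ in (10). Hence
$$|I_{h,a}|/N\lesssim\frac{\rho\epsilon\eta}{ha}\lesssim\frac{\rho\epsilon^2u}{ha^2}.\tag{13}$$
If $\eta>1$, then (13) follows from $Z_i(R,\epsilon)^2\ge ha/4$ on $I_{h,a}$ and $\langle Z(R,\epsilon)^2\rangle\lesssim\rho\epsilon\le\rho\epsilon\eta$.

On $I_{h,a}$, we have $|F_i(R)-F_i(R')|\le2ha/\epsilon$. By (12) and (13), this set contributes $O(\rho\min\{uh,a^2/h^2\})$ to (8). Weighted geometric means give
$$\min\Big\{uh,\frac{a^2}{h^2}\Big\}\le u^{1/4}h^{1/4}\Big(\frac ah\Big)^{3/2},\qquad\min\Big\{uh,\frac{a^2}{h^2}\Big\}\le u^{3/4}h^{1/4}a^{1/2}.$$
The first bound sums to $O(u^{1/4})$ over dyadic $a\le h\le1$. The second sums to $O(u^{5/4})$ over dyadic $h\le1$ and $a<6u$. □

Now place each client independently and uniformly in one of three groups $S_0,S_1,S_2$. Let $\theta_j=j\bar\theta/N$ for $0\le j\le N$.

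**Proposition 3.** *With probability $1-O(1/N)$, the following holds for all $\theta\in\{\theta_0,\dots,\theta_N\}$ and all groups $S,S'$. If $\widehat R$ minimizes $\sum_{i\in S}F_i(R)$ over $\mathcal C$, then the total loss of $S'$ under $M(\widehat R,\epsilon,1/\epsilon)$ is at most*
$$\frac N3\,\mathrm{opt}_\theta+O(\epsilon N).\tag{14}$$

**Proof.** Put $D_S(f)=\frac3N\sum_{i\in S}f_i-\langle f\rangle$. For a fixed vector $f$, Hoeffding's inequality gives
$$\Pr\Big\{|D_S(f)|>3\sqrt{y\langle f^2\rangle/N}\Big\}\le2e^{-y}.\tag{15}$$

Fix $\theta$. By (3), for each $k\ge0$ we can cover $\mathcal C$ by $\exp(O(2^{k/s}))$ nonempty closed subsets of diameter at most $2^{-k}$. In each subset, select a minimizer of $\rho$. These representatives depend on the profile but not on the random partition.

For $R\in\mathcal C$, let $R_k$ represent a subset at level $k$ that contains $R$. Then $\rho(R_k)\le\rho(R)$ and $F(R_k)\to F(R)$. Moreover,
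$$\|R_k-R_{k-1}\|_\infty\le u_k\epsilon,\qquad u_k=3\cdot2^{-k}/\epsilon.$$

Apply (15) to every possible $F(R_0)$ and every possible $F(R_k)-F(R_{k-1})$, with $y=K2^{k/s}+k+2\ln N$ for a sufficiently large constant $K$. The total failure probability over all levels, groups and multipliers is $O(1/N)$. Outside this event, Proposition 2 gives, for all $R$,
$$|D_S(F(R))|\lesssim\sqrt{\frac{\rho(R)}N}\Big[\ln N+\sum_{k\ge1}\min\{u_k^{1/8},u_k^{5/8}\}\Big((u_k\epsilon)^{-1/(2s)}+\sqrt{\ln N}\Big)\Big].$$
Because $\frac18<\frac1{2s}<\frac58$, the first part of the series decays geometrically on both sides of $u_k=1$. The bracket is therefore
$$O\big(\ln N+\epsilon^{-1/(2s)}+\epsilon^{-1/8}\sqrt{\ln N}\big)=O(\epsilon^{-1/(2s)}).$$
Since $\epsilon^{-1/(2s)}N^{-1/2}=\epsilon$, we obtain
$$|D_S(F(R))|\lesssim\epsilon\sqrt{\rho(R)}\qquad\text{for all }R\in\mathcal C\text{ and all groups }S.\tag{16}$$

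Let $R^*$ minimize $\langle F(R)\rangle$. By Proposition 1(b), $\rho(R^*)=1$. Comparing $\widehat R$ with $R^*$ on $S$ and using (16) gives $\rho(\widehat R)-1\lesssim\sqrt{\rho(\widehat R)}$. Hence $\rho(\widehat R)\lesssim1$. Applying (16) to $S'$ and then Proposition 1(c) proves (14). □

### 4.3 Contract Design under a Hard Budget

Each group is served with menus learned on a second group. The third group selects the multiplier. Group indices are taken modulo three, and ties in each minimization are resolved by a fixed rule depending only on that minimization.

**Algorithm 1: CURVE**

**Input:** Reported curves, budget $B$, and the target $B'=B/3-2\epsilon N$.

Draw the groups. For each $g\in\{0,1,2\}$, perform the following steps.

1. For each multiplier $\theta_j$, find $\widehat R_j\in\mathcal C$ minimizing $\sum_{i\in S_{g+1}}F_i(R)$. Set $M_j=M(\widehat R_j,\epsilon,1/\epsilon)$.
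2. Compute the total reward $P_j$ that $S_{g+2}$ would receive from $M_j$.
3. Find the least $j$ with $P_j\le B'$. If there is none, give $(\epsilon,\epsilon)$ to all of $S_g$ and skip the remaining steps.
4. If $j=0$, let $\pi$ be the point mass at $0$. Otherwise, choose $\pi$ on $\{j-1,j\}$ so that $\sum_k\pi_kP_k=B'$.
5. Visit $S_g$ in index order, drawing $k\sim\pi$ independently for each client. If the rewards already granted in $S_g$ total at most $B/3-\epsilon N-2$, serve the client from $M_k$. Otherwise, give it $(\epsilon,\epsilon)$.

**Theorem 1.** *Fix $b\in(0,1)$ and suppose Assumption 1 holds. CURVE is admissible, and for every profile $\mathbf C\in\mathcal C^N$,*
$$\mathbb EJ\le\big(1+O(N^{-s/(2s+1)})\big)V(\mathbf C).\tag{17}$$
*If the curves are drawn independently from any finitely supported distribution $\mathcal D$ on $\mathcal C$, the same bound holds with $V(\mathcal D)$, with the expectation also taken over the curves. The constants depend only on $b,s,\Lambda$.*

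**Proof.** *Admissibility.* Fix the seed, consisting of the partition and one uniform random number per client. The set of contracts available to $i\in S_g$ depends only on the reports of the other groups and of earlier members of $S_g$. The client receives a best contract in this set for its reported curve, so truthful reporting is optimal. The set always contains $(\epsilon,\epsilon)$, which gives IR.

Every menu reward is at most $1+2\epsilon\le2$. Thus each group receives at most $B/3-\epsilon N$ through menus and at most $\epsilon N$ otherwise. The total is at most $B$. All levels are at least $\epsilon$, so $J\le N/\epsilon$ always.

*Calibration.* Let $P'_k$ and $J'_k$ be the total reward and objective of $S_g$ under $M_k$. Conditionally on $S_{g+1}$, the menus are fixed and the remaining clients join $S_g$ or $S_{g+2}$ by fair coins. Since $\epsilon^2N\ge N^{1/5}$, Hoeffding's inequality shows that, with probability $1-O(1/N)$,
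$$|P'_k-P_k|\le\epsilon N/4\qquad\text{for all }g,k.\tag{18}$$

Fix a partition satisfying (14) and (18). The common contract $(b/4,b/4)$ gives $\mathrm{opt}_{\bar\theta}\le8/b=\bar\theta b/2$. Hence (14) implies $P_N\le B/6+O(\epsilon N)\le B'$, and Step 3 finds an index.

If the spending test in Step 5 is ignored, the expected reward of $S_g$ is at most $B'+\epsilon N/4$. The test can fail only if this reward exceeds $B'+\epsilon N-2$. By Hoeffding's inequality, this has probability $\exp(-\Omega(\epsilon^2N))$.

*Performance.* Take any assignment satisfying IR and IC, with objective $J^\circ$ and total reward $P^\circ$. Put $W=J^\circ+\bar\theta(P^\circ-B)_+$. Then $N\,\mathrm{opt}_\theta\le W+\theta B$ for all $\theta\in[0,\bar\theta]$. By (14) and (18),
$$J'_k\le\frac W3+\theta_k(B'-P_k)+O(\epsilon N).$$

Average this over $\pi$. If $j=0$, the middle term vanishes. Otherwise its average is $O(1)$, because $\sum_k\pi_k(B'-P_k)=0$, the two multipliers differ by $\bar\theta/N$, and $|B'-P_k|\le2N$.

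All exceptional events together contribute at most $O(1/N)\cdot N/\epsilon=O(\epsilon N)$. Summing over the groups gives
$$\mathbb EJ\le J^\circ+\bar\theta(P^\circ-B)_++O(\epsilon N).\tag{19}$$
Taking the infimum over assignments with $P^\circ\le B$ and using (5) proves (17).

For independent draws, apply (19) to the assignment induced by any feasible solution of (4). IC implies that its rewards differ by at most one. Since $\mathbb EP^\circ\le B$, we have $\mathbb E(P^\circ-B)_+\le\sqrt N\le\epsilon N$. Taking expectations and then the infimum completes the proof. □

In particular, for the linear types of [2], we may take $s=2$. CURVE then attains the optimal value of their problem up to a factor $1+O(N^{-2/5})$, without knowing the types or their probabilities. We do not claim that this rate is optimal for linear costs alone.

## 5 Optimality of the Rate

In this section, we show that Theorem 1 cannot be improved on $\mathcal C$. The construction has many clusters of clients, half of which may contain a rare costlier type. The server must either pay extra in a cluster or risk assigning that type a very small level.

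**Theorem 2.** *Fix $b\in(0,1)$, $s\in[1,2]$ and $\Lambda>0$. For all sufficiently large $N$, every weakly admissible mechanism has a profile $\mathbf C$ of convex curves in $\mathcal C$ on which*
$$\mathbb EJ\ge\big(1+\Omega(N^{-s/(2s+1)})\big)V(\mathbf C).\tag{20}$$
*The same bound holds with $V(\mathcal D)$ for independent draws from some finitely supported distribution $\mathcal D$ of convex curves in $\mathcal C$.*

**Proof.** *Step 1: the curves.* Fix $x_0\in(b,1)$ and put $Q(q)=bq/x_0+\mu q(q-x_0)$. Choose $\mu>0$ so small that $0<Q'<1$ on $[0,1]$ and $2\mu<\Lambda$. Set
$$\theta=\frac1{x_0^2Q'(x_0)},\qquad A_0=\frac1{x_0}+\theta b.$$
For $(x,A)$ near $(x_0,A_0)$, let $Q_x$ be the quadratic determined by
$$Q_x(0)=0,\qquad1/x+\theta Q_x(x)=A,\qquad\theta Q_x'(x)=1/x^2.$$
It depends continuously on $(x,A)$ and equals $Q$ at $(x_0,A_0)$. In particular, it is convex and lies above its tangent at $x$, so
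$$\frac1q+\theta Q_x(q)\ge A+\frac{(q-x)^2}{qx^2}\ge A+\frac{(q-x)^2}q.\tag{21}$$

For $c>0$ and $\delta\in(0,1]$, define
$$C_x^0(q)=Q_x(q)+cq|q-x|^s,\qquad\psi_x(q)=cq\big((q-x)^2+\delta\big),\qquad C_x^1=C_x^0+\psi_x.$$
We have $q|q-x|^s=x|q-x|^s+(q-x)|q-x|^s$. The first term is convex, with bounded slope and second differences at most $2h^s$. The second term and $\psi_x/c$ have uniformly bounded, uniformly Lipschitz derivatives. We can therefore fix a small $c$ and a neighborhood of $(x_0,A_0)$ on which both curves are convex and belong to $\mathcal C$.

*Step 2: the distributions.* For a small constant $\lambda>0$, put
$$n=2\lceil N^{1/(2s+1)}\rceil,\qquad h=\lambda/n,\qquad\delta=h^s,\qquad p=n/N,$$
and define the sites $x_k=x_0+kh$ for $1\le k\le n$. Then $\delta\asymp\epsilon$, $p\to0$ and $\sqrt p\ge\lambda^{-s}\delta$.

Let $v$ range over the binary vectors of length $n$ with $v_{2j-1}+v_{2j}=1$ for every $j$. Under $\mathcal D_v$, a client draws a uniform site $k$. Its curve is $C^1_{x_k}$ with probability $pv_k$, and $C^0_{x_k}$ otherwise.

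Give the types at site $k$ the contract $(x_k,r_k)$, where
$$r_k=C^{v_k}_{x_k}(x_k)=\frac{A-1/x_k}\theta+c\delta x_kv_k\in[0,1].$$
This satisfies IR. By (21), a type at another site has cost at least $(A-1/x_k)/\theta+cx_kh^s\ge r_k$ at level $x_k$. Hence IC also holds.

The mean reward $\bar r_v=\frac1n\sum_kr_k$ varies with $v$ by at most $c\delta h=o(\delta)$. Choose $A$ so that $\max_v\bar r_v=b-\sqrt{\ln N/N}$. Then $A=A_0+O(\lambda)+o(1)$, so Step 1 applies at all sites for small $\lambda$ and large $N$. Also $\bar r_v=b-o(\delta)$ for every $v$.

Put $\bar J=\frac1n\sum_k1/x_k$. By Hoeffding's inequality, these contracts exceed the budget with probability at most $N^{-2}$. Using (5) on that event, we obtain
$$V(\mathcal D_v)\le N\bar J,\qquad\mathbb E_vV(\mathbf C)\le N\bar J+\frac1{bN}.\tag{22}$$
The mechanism spends at most $B$ in expectation, and $\bar J+\theta\bar r_v=A+\frac{\theta c\delta}n\sum_kv_kx_k$. Its contracts $(q_i,r_i)$ therefore satisfy
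$$\frac{\mathbb E_vJ}N-\bar J\ge\mathbb E_v\Big\langle\frac1q+\theta r\Big\rangle-A-\frac{\theta c\delta}n\sum_kv_kx_k-o(\delta).\tag{23}$$

*Step 3: one client.* Condition on a client's site $x=x_k$ and on the reports $\omega$ of the others. Let $q$ be its random level when it reports $C_x^1$.

If its curve is $C_x^1$, then IR and (21) give expected loss at least $A+\mathbb E[(q-x)^2/q]$. If its curve is $C_x^0$, it can earn expected utility at least $\mathbb E\psi_x(q)$ by reporting $C_x^1$. Truthfulness and (21) then give expected loss at least $A+\theta\mathbb E\psi_x(q)$.

Write $D=\theta c\delta x$. The client's conditional expected loss, minus $A+v_kD$, is thus at least $\mathbb Ef_{v_k}(q)$, where
$$f_0(q)=\theta\psi_x(q),\qquad f_1(q)=(1-p)\theta\psi_x(q)+p\frac{(q-x)^2}q-D.$$

If $q\ge x/2$, then
$$\psi_x(q)\ge c\delta x-c\delta|q-x|+\frac{cx}2(q-x)^2\ge c\delta x-\frac{c\delta^2}{2x}.$$
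In this case $f_0\ge D-o(\delta)$ and $f_1\ge-o(\delta)$.

If $q<x/2$, then $f_0\ge0$ and
$$f_1(q)+D\ge\frac{x^2}4\Big((1-p)\theta cq+\frac pq\Big)\ge\frac{x^2}2\sqrt{(1-p)p\,\theta c}\ge2D.$$
The last inequality holds for small $\lambda$ because $\sqrt p\ge\lambda^{-s}\delta$.

Consequently, there is $\xi=o(\delta)$, independent of $q$ and $k$, such that $f_0+\xi$ and $f_1+\xi$ are nonnegative and have sum at least $\theta c\delta x_0$.

*Step 4: averaging.* Pair $v$ with the vector $v'$ obtained by swapping the two entries of the pair containing $k$. The total variation distance between $\mathcal D_v$ and $\mathcal D_{v'}$ is $2p/n=2/N$. The two laws of $\omega$ therefore share mass at least $(1-2/N)^{N-1}\ge1/16$.

Given $\omega$, the law of $q$ does not depend on $v$. By Step 3, the average of $\mathbb E_vf_{v_k}(q)$ over uniform $v$ is at least $\theta c\delta x_0/32-\xi$. Averaging over clients and sites in (23) shows that some $v$ satisfies
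$$\mathbb E_vJ\ge N\bar J+\Omega(\epsilon N).$$
By (22) and (5), this proves the claim for $\mathcal D_v$. It also gives $\mathbb E_v[J-V(\mathbf C)]=\Omega(\epsilon N)$, so some profile satisfies (20). □

For $s=2$, all the curves in this proof are cubic polynomials. Thus the loss of order $N^{-2/5}$ persists even for convex polynomial costs.

## 6 Conclusion

We extended optimal participation contracts for unbiased FL from known linear types to private cost curves with bounded marginal cost, with no prior and a hard budget. For every fixed budget per client $b\in(0,1)$ and smoothness $s\in[1,2]$, the best achievable ratio to the optimal menu of deterministic contracts is $1+\Theta(N^{-s/(2s+1)})$. By (1), the same ratio applies to the number of training rounds certified by the convergence bound. The constants have not been optimized, and we report no experiments. Efficient computation of the reward curves and the sharp dependence on $b$ remain open.
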